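# Learning Time of Least-Squares Agents with Many Regressors: Three Classes of Stable Macroeconomic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many periods least-squares learners need to reach a rational expectations equilibrium when they use a large number $p$ of regressors. The economy is linear and expectationally stable, and the regressors are independent Gaussian AR(1) processes with a common coefficient. The agents run the recursive algorithm without projection, from an isotropic initial moment matrix of fixed weight. Two boundary cases aside, the learning time is, with probability tending to one, of order $p$, of order $p^{1+\kappa}$ with an explicit $\kappa>0$, or (given an unobserved shock) exponential in $p$. These classes can reverse the classical ranking by convergence rate. Cobweb models that converge more slowly than $1/\sqrt t$ are learned in linear time, whereas negative feedback leads to the two slower classes. In Cagan's hyperinflation model, $\kappa$ increases strictly with the coupling, whatever the autoregressive coefficient of the money supply.

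## 1 Introduction

Rational expectations are often defended as the outcome of learning. The defence requires that learning converges, see Bray and Savin (1986), Marcet and Sargent (1989) and Evans and Honkapohja (2001), and that it does so in reasonable time.

The second requirement has been studied by fixing the number of regressors and letting time grow. Building on Benveniste, Métivier and Priouret (1990), Marcet and Sargent (1995) and Johansson (1994) separate the models with $1/\sqrt t$-convergence from the slower ones. See also Ferrero (2007) and Christopeit and Massmann (2018). Johansson finds a puzzle in the model of Cagan (1956): stronger coupling between expectations and prices helps the agents if the money supply is negatively autocorrelated, and hinders them if it is positively autocorrelated.

Agents who do not know the economy also do not know which indicators matter. We therefore let them use $p$ regressors and ask how the learning time grows with $p$. Without feedback it grows linearly. The estimates are poor when the number of observations is close to $p$, which is the double-descent peak of Belkin *et al.* (2019) and Hastie *et al.* (2022), but the peak has no lasting effect. With feedback, the poor forecasts become prices, and these prices stay in the sample.

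Our main result is a theorem that gives the order of the learning time for Gaussian AR(1) indicators and an initial guess of small weight. Apart from two boundary cases, the time is linear, a higher power of $p$, or, given an unobserved shock, exponential. The power is explicit, and the eigenvalue that governs the classical rate does not determine it. In the hyperinflation model the power increases with the coupling for either sign of the autocorrelation. Johansson's puzzle thus disappears when speed is measured by this power.

Learning with many predictors of exogenous dividends is studied by Martin and Nagel (2022) and Chen, Kelly and Malamud (2025). Georges and Pereira (2019) simulate overfitting traders. The closest analysis with feedback that we know is Cyffers, Mirrokni and Mondelli (2026), who treat high-dimensional ridge regression retrained on fresh batches, to first order in the feedback. Hardt (2026) shows that regularization can stabilize repeated least squares, and Gerstgrasser *et al.* (2024) study regression on accumulating batches of self-generated labels. In our setting one accumulating sample passes through size $p$, one observation at a time, and this passage produces the new exponent.

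Section 2 describes the models. Section 3 states the theorem and applies it to two examples, and Section 4 concludes. The assumptions are collected in Appendix A and the proof is in Appendix B.

## 2 Model Set-Up

The agents observe indicators $x_t\in\mathbb R^p$ with

$$x_t=\rho x_{t-1}+u_t,\qquad x_{-1}=0, \tag{1}$$

where $|\rho|<1$ and the $u_t$ are independent $\mathcal N(0,I)$. They regress the price $y_t$ on $x_{t-1}$. Their estimate $\theta_{t-1}$ gives the forecasts

$$y^e_t=\theta_{t-1}^Tx_{t-1},\qquad \hat y_{t+1}=\theta_{t-1}^Tx_t . \tag{2}$$

The price is

$$y_t=a\,y_t^e+\lambda\hat y_{t+1}+b_0^Tx_{t-1}+b_1^Tx_t+\nu_t, \tag{3}$$

where $\nu_t$ is an unobserved white Gaussian shock with variance $\sigma^2\ge0$.

EXAMPLE—*Hyperinflation Model*
Take $a=0$, $b_0=0$, $\sigma=0$, $|b_1|=1$ and $0<\lambda<1$. Then $y_t=\lambda\hat y_{t+1}+b_1^Tx_t$, where the money supply $b_1^Tx_t$ is a scalar AR(1) process and $\lambda$ is the coupling. For $p=1$ this is the model of Johansson (1994). For larger $p$ the economy is the same, but the agents must find out which combination of indicators matters. □

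EXAMPLE—*Cobweb Model*
Take $\lambda=0$, $b_1=0$ and $\sigma>0$. This is the reduced form of Bray and Savin (1986). Downward sloping demand and upward sloping supply give $a<0$. □

The estimate is updated by recursive least squares,

$$\begin{aligned}\theta_t&=\theta_{t-1}+\tfrac1{t+\delta}R_t^{-1}x_{t-1}(y_t-\theta_{t-1}^Tx_{t-1}),\\ R_t&=R_{t-1}+\tfrac1{t+\delta}(x_{t-1}x_{t-1}^T-R_{t-1}),\qquad R_0=I .\end{aligned} \tag{4}$$

Here $\delta>0$ is the weight of the initial guess, counted in observations. A change of basis covers any positive definite covariance of $u_t$, provided that $R_0$ equals it.

Put

$$\mu=a+\lambda\rho,\qquad c=1-\mu,\qquad \theta_f=(b_0+\rho b_1)/c . \tag{5}$$

The vector $\theta_f$ is the rational expectations equilibrium. The associated differential equation of Ljung (1977) has the eigenvalue $-c$ in every $\theta$-direction. We assume expectational stability, that is, $c>0$. The classical $1/\sqrt t$ class is $\mu<1/2$, and the slow class is $1/2<\mu<1$.

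For a tolerance $\varepsilon>0$, define the squared error and the *learning time* by

$$N_t=|\theta_t-\theta_f|^2,\qquad T_\varepsilon=\inf\{t:\ N_s\le\varepsilon\text{ for all }s\ge t\}. \tag{6}$$

## 3 Learning Time of the Agents

When $|\rho\mu|<1$, put

$$\gamma=c(1+\lambda\rho),\qquad A=\lambda^2+\frac{\gamma^2}{1-\rho^2\mu^2},\qquad \beta=A+1-2\gamma,\qquad \chi=A-\gamma . \tag{7}$$

We first explain these constants informally. Let $k=t-p$. For $k<0$ the agents fit their data almost exactly, and each new observation multiplies $N_t$ by about $1+A/|k|$. For $0<k\ll p$ new data dilute the error, but they also contain the agents' own mistakes. The most persistent part of the error is then multiplied by about $1+(\beta-1)/k$. The initial weight cuts both products off at $|k|\approx\sqrt{p\delta}$. The net factor is $(p/\delta)^{(A+\beta-1)/2}=(p/\delta)^\chi$. The classical decay $t^{-2c}$ begins only after this passage.

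We write $F\asymp G$ if $F/G$ lies between two positive constants that do not depend on $p$, $\delta$ or $t$.

THEOREM 1
Let the assumptions in Appendix A hold, fix $\varepsilon>0$, and let $p\to\infty$ with $\delta/p\to0$. The following statements hold with probability tending to one.

(i) If $|\rho\mu|<1$ and $\chi<0$, then $T_\varepsilon\asymp p$.

(ii) If $|\rho\mu|<1$ and $\chi>0$, then
$$T_\varepsilon\asymp p\,(p/\delta)^{\chi/(2c)} .$$

(iii) If $|\rho\mu|>1$ and $\sigma>0$, then $\log T_\varepsilon\asymp p$.

In cases (i) and (ii),

$$1+N_p\asymp(p/\delta)^{A/2},\qquad 1+N_t\asymp1+(p/\delta)^{\chi}(p/t)^{2c}\quad\text{for all }t\ge2p . \tag{8}$$

Formula (8) and the upper bounds in (i) and (ii) hold without the condition $\delta/p\to0$. □

*Proof:* See Appendix B. □

The theorem applies even if the agents start at $\theta_0=\theta_f$. For fixed $\delta$, the time in class (ii) is of order $p^{1+\kappa}$, where $\kappa=\chi/(2c)$. In that class an initial weight of order $p$ gives learning in time $O(p)$, and no admissible weight of smaller order does.

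EXAMPLE—*Hyperinflation Model (cont'd)*
Here $|\rho\mu|=\lambda\rho^2<1$ and $\gamma=1-\lambda^2\rho^2$. The model is always in class (ii), with

$$\kappa=\frac{\lambda^2}{2(1-\lambda\rho)}\left(\rho^2+\frac{(1-\rho^2)^2}{1-\lambda^2\rho^4}\right). \tag{9}$$

The first factor increases strictly in $\lambda$, and the second is positive and nondecreasing. Tighter coupling therefore raises the exponent for every $\rho$.

Johansson compares $\rho=-0.4$ with $\rho=0.4$. At $\lambda=0.9$ these give $1+\kappa\approx1.26$ and $1.56$, although both models have $1/\sqrt t$-convergence. For $\lambda=\rho=0.9$ we get $1+\kappa\approx2.89$. □

EXAMPLE—*Cobweb Model (cont'd)*
Here $\chi=-a(1-a)(1-a\rho^2)/(1-a^2\rho^2)$. For fixed $\delta$, and with $1/0=\infty$, the two classifications compare as follows.

| Feedback | Rate for fixed $p$ | Learning time for large $p$ |
|---|---|---|
| $1/2<a<1$ | slower than $1/\sqrt t$ | order $p$ |
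| $0<a<1/2$ | $1/\sqrt t$ | order $p$ |
| $-1/\lvert\rho\rvert<a<0$ | $1/\sqrt t$ | order $p^{1+\kappa}$, $\ \kappa=\dfrac{\lvert a\rvert(1+\lvert a\rvert\rho^2)}{2(1-a^2\rho^2)}$ |
| $a<-1/\lvert\rho\rvert$ | $1/\sqrt t$ | exponential in $p$ |

The models with the most negative eigenvalue $a-1$ take longest to learn. □

## 4 Conclusions

With many regressors, the learning time is largely decided before the classical convergence rate applies. For the Gaussian models (1)–(4) we found three classes and the exact order of the time in the first two. In the hyperinflation model the exponent increases with the coupling for every $\rho$.

We have not treated the boundaries $\chi=0$ and $|\rho\mu|=1$, indicators with unequal persistence, or lagged prices as regressors. The results concern the algorithm without a projection facility, since projection onto a fixed ball would remove the peak at $t\approx p$.

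## A Assumptions

1. The numbers $a,\lambda,\rho,\sigma$ do not depend on $p$. They satisfy $0\le\lambda<1$, $|\rho|<1$ and $\mu<1$.
2. The variables $u_t\sim\mathcal N(0,I)$ and $\nu_t\sim\mathcal N(0,\sigma^2)$ are all independent.
3. The vectors $\theta_0,b_0,b_1$ are deterministic. With $f=\lambda\theta_f+b_1$, the norms $|\theta_0-\theta_f|$ and $|f|$ are bounded in $p$, and $|f|^2+\sigma^2$ is bounded away from zero.
4. For some fixed $\vartheta_0>0$, we have $p^{-1+\vartheta_0}\le\delta\le p$.

## B Proof of Theorem 1

We estimate the moment matrix by the leave-one-out method of random matrix theory, as in Silverstein and Bai (1995). We then average over short blocks, in the spirit of Ljung (1977). The main step is to construct a quadratic form in the error that obeys a closed equation for $p<t\le2p$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed quantities in Appendix A. All estimates, including $o(\cdot)$ as $p\to\infty$, are uniform in $t$ and in the parameter $w$ below. We use two standard facts.

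**(F1)** An $n\times q$ standard Gaussian matrix with $n\ge q$ has smallest singular value at least $\vartheta(\sqrt n-\sqrt{q-1})$, except with probability at most $(C\vartheta)^{n-q+1}+e^{-n/C}$ (Rudelson and Vershynin 2009, Theorem 1.1).

**(F2)** Let $\zeta$ be a standard Gaussian vector, $Z$ a fixed matrix and $\ell\ge1$. Except with probability at most $Ce^{-\ell^2/C}$,
$$\big||Z\zeta|-\|Z\|_F\big|\le\ell\|Z\|,\qquad|\zeta^TZ\zeta-\operatorname{tr}Z|\le\ell\|Z\|_F+\ell^2\|Z\|,$$
where the second inequality is for square $Z$ (Vershynin 2018, Theorems 6.3.2 and 6.2.1).

We take $\ell=\log(p+t)$. At each $t$ these facts are used polynomially often in $p+t$, and (F1) is used only with $n-q$ at least a power of $p+t$. By a union bound, all the resulting estimates hold together on an event of probability tending to one. We argue on that event.

### Identities

Put $\varphi_t=x_{t-1}$, $\xi_t=u_{t-1}$, $v_t=\theta_t-\theta_f$, $M_t=\sqrt{1+N_t}$ and
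$$S_t=(t+\delta)R_t=\delta I+\sum_{s\le t}\varphi_s\varphi_s^T .$$
For $w\ge0$ define
$$\begin{aligned}G_t(w)&=(S_t+wI)^{-1},&K_t(w)&=G_t(w)\varphi_t,&z_t(w)&=G_t(w)v_t,\\ U_t(w)&=\frac1{1+\varphi_t^TG_{t-1}(w)\varphi_t},&\Delta_t(w)&=K_t(w)^TK_t(0),&Q_t(w)&=v_t^TS_tG_t(w)v_t .\end{aligned}$$
An omitted argument means $w=0$, so $Q_t=N_t$. Put $h_t=1-U_t=\varphi_t^TK_t$. The model becomes

$$v_t=v_{t-1}+K_te_t,\quad e_t=-cd_t+n_t,\quad d_t=\varphi_t^Tv_{t-1},\quad n_t=(\lambda v_{t-1}+f)^T\xi_{t+1}+\nu_t . \tag{10}$$

Thus $G_t$ and $K_t$ depend on $\xi_1,\dots,\xi_t$, while $v_t$ may also depend on $\xi_{t+1}$.

The Sherman–Morrison formula gives $K_t(w)=U_t(w)G_{t-1}(w)\varphi_t$ and $G_t(w)=G_{t-1}(w)-K_t(w)\varphi_t^TG_{t-1}(w)$. Write $r_t=\varphi_t^Tz_{t-1}(w)$. Using $S_tG_t(w)=I-wG_t(w)$ and $S_tK_t=\varphi_t$, we obtain

$$Q_t(w)-Q_{t-1}(w)=U_t(w)(2e_tr_t+wr_t^2)+\Delta_t(w)e_t^2, \tag{11}$$

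$$\begin{aligned}z_t(w)&=z_{t-1}(w)-K_t(w)r_t+G_t(w)K_te_t,\\ d_{t+1}&=\rho(d_t+h_te_t)+\xi_{t+1}^Tv_t,\\ r_{t+1}&=\rho\big(U_t(w)r_t+\Delta_t(w)e_t\big)+\xi_{t+1}^Tz_t(w),\end{aligned} \tag{12}$$

$$w\Delta_t(w)=U_t(w)-U_t,\quad 0\le\Delta_t(w)\le U_t(w)\|G_{t-1}(w)\|,\quad|K_t(w)|^2\le\Delta_t\le h_t\|G_t\| . \tag{13}$$

We need $w>0$ only for $t\le2p$. There we apply (F2) on a grid of mesh $p^{-10}$ in $1/(w+\delta)\in[0,p]$. The estimates extend to all $w$, since $(w+\delta)G_t(w)$ is Lipschitz in this variable with constant $\|S_t\|\lesssim p$.

### The moment matrix

Put $k=t-p$, $k_0=\sqrt{p\delta}$, $\bar p=(1+\rho^2)p$ and
$$m_t(w)=|k|+\sqrt{p(w+\delta)},\qquad\Gamma_t(w)=\Big(w+\delta+\frac{k_+^2}{p+t}\Big)^{-1}.$$
Let $j_t(w)$ be the positive root of $j(j-k)=\bar p(w+\delta)$. We often drop the index $t$.

By Assumption 4, $m_t=|k|+k_0$ exceeds a positive power of $p+t$. In one time step, $m$, $\Gamma$ and $j$ change by factors $1+O(1/m)$. Considering the two signs of $k$ separately gives, for $t\le2p$,

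$$j(w)\lesssim m(w),\qquad j(w)+j(0)-k\asymp m(w),\qquad j(w)\Gamma(w)\asymp p/m(w). \tag{14}$$

Our error scale is
$$\eta_t(w)=\min\{1,m_t(w)/p\}^{1/4}+\ell^{-2}\quad(t\le2p),\qquad\eta_t=(p/t)^{1/2}+\ell^{-2}\quad(t>2p).$$
Note that $\sum_t\eta_t/m_t=O(1)$.

LEMMA 1

(a) $\|G_t(w)\|\lesssim\Gamma_t(w)$.

(b) For $1\le t\le2p$,
$$U_t(w)=\frac{j(w)}{\bar p}\big(1+O(\eta(w)^2)\big),\qquad\Delta_t(w)=\frac{1+O(\eta(w))}{j(w)+j(0)-k}.$$

(c) For $t\ge2p$, we have $h_t\lesssim\eta_t$ and $\|S_t/t-I/(1-\rho^2)\|\lesssim\eta_t$.

(d) For $t\le p-k_0$, we have $|z_t|\lesssim\delta^{-1}\sqrt{m/p}+pM_t/m^2$. □

*Proof:* Diagonalizing the covariance matrix of one AR(1) path gives, for each $t$,
$$S_t=\delta I+\sum_{i\le t}\tau_i\zeta_i\zeta_i^T .$$
The $\zeta_i$ are independent standard Gaussian vectors, $\tau_i\asymp1$, and $\sum1/\tau_i=t+(t-1)\rho^2$.

Part (a) is trivial for $k\le k_0$ and otherwise follows from (F1). The same bound holds for the resolvent $G^{(i)}(w)$ with the $i$th term removed.

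For (c), apply (F2) to $\sum\tau_i(\zeta_i^Ty)^2$ for $y$ in a $1/4$-net of the unit sphere, with $C(p+\ell^2)$ in place of $\ell^2$. This gives $\|S_t-ES_t\|\lesssim\sqrt{t(p+\ell^2)}$. Moreover, $ES_t=(t/(1-\rho^2)+O(p))I$ and $|\varphi_t|^2\lesssim p+\ell^2$. Together with (a), this proves (c).

For (d), note that $v_t-v_0$ lies in the span of $\varphi_1,\dots,\varphi_t$. On this span $S_t\gtrsim m^2/p$, by (F1). Its orthogonal complement is a uniformly random subspace of dimension $p-t\asymp m$. There $S_t=\delta I$, and the component of $v_0$ has length $O(\sqrt{m/p})$.

It remains to prove (b). Fix a small $\vartheta>0$, and suppose first that $m(w)\ge\vartheta p$. Then the claim for $U_t$ is just $U_t(w)\lesssim j(w)/p$. This is trivial unless $j(w)/p$ is small, in which case $p-t\gtrsim p$ and $w+\delta\lesssim j(w)$. The component of $\xi_t$ orthogonal to $\varphi_1,\dots,\varphi_{t-1}$ then gives $\varphi_t^TG_{t-1}(w)\varphi_t\gtrsim p/(w+\delta)$, which suffices.

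Now let $m(w)<\vartheta p$. Put $g=\operatorname{tr}G_t(w)$, $g_*=\bar p/j(w)$ and $q_i=\zeta_i^TG^{(i)}(w)\zeta_i$. Taking the trace of $(S_t+wI)G_t(w)=I$ gives

$$k+(w+\delta)g=\sum_{i\le t}\frac1{1+\tau_iq_i},\qquad\text{whereas}\qquad k+(w+\delta)g_*=\frac{\bar p}{g_*}. \tag{15}$$

We have $|\operatorname{tr}G^{(i)}(w)-g|\lesssim\Gamma(w)\asymp g_*/m(w)$, so (F2) yields $\sqrt{q_i}=\sqrt g+O(\ell^{-4}\sqrt{g_*})$. Also $\sum1/\tau_i=\bar p(1+O(m/p))$ and $1/g_*\lesssim m(w)/p$.

Let $\iota=C(m(w)/p+\ell^{-4})$ with $C$ large. It is below $1/2$ when $\vartheta$ is small. If $g\ge(1+\iota)g_*$, the left side of the first equation in (15) exceeds $\bar p/g_*$ and its right side is smaller than $\bar p/g_*$. If $g\le(1-\iota)g_*$, both inequalities are reversed. Hence $g=g_*(1+O(\iota))$.

Apply this at time $t-1$. Since $\varphi_{t-1}^TG_{t-1}(w)\varphi_{t-1}\le1$, (F2) gives
$$|G_{t-1}(w)^{1/2}\varphi_t|=|G_{t-1}(w)^{1/2}\xi_t|+O(1)=\sqrt{g_*}\,\big(1+O(\eta(w)^2)\big).$$
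This proves the formula for $U_t(w)$.

Finally, $(j(w)-j(0))(j(w)+j(0)-k)=\bar pw$. By (13) and (14), the formula for $\Delta_t(w)$ therefore holds with relative error
$$O\Big(\eta(w)^2\Big(1+\frac1{w\Gamma(0)}\Big)\Big).$$
Since $\eta(w)\asymp\eta(0)$ when $w\lesssim1/\Gamma(0)$, this is $O(\eta(w))$ for $w\ge w_*=\eta(0)/\Gamma(0)$. On $[0,w_*]$, both $\Delta_t(w)=\varphi_t^TG_tG_t(w)\varphi_t$ and $j(w)+j(0)-k$ vary by factors $1+O(\eta(0))$. The formula thus extends to that interval. □

In particular, $|K_t(w)|\lesssim m_t^{-1/2}$ for all $t$.

### Averaging

By independence and (F2), for $s<t$,

$$\begin{aligned}|\xi_t^TK_s(w)|&\lesssim\ell m_s^{-1/2},&|\xi_t^TG_s(w)K_s|&\lesssim\ell\,\Gamma_s(w)m_s^{-1/2},\\ |\xi_{t+1}^Tv_s|&\lesssim\ell M_s,&|\xi_{t+1}^Tz_s(w)|&\lesssim\ell\,\Gamma_s(w)M_s .\end{aligned} \tag{16}$$

Likewise $|n_t|\lesssim\ell M_{t-1}$ and $|d_1|\lesssim\ell$. Put $\omega_t=\rho h_tn_t+\xi_{t+1}^Tv_{t-1}$, which is $O(\ell M_{t-1})$. Then (10) and (12) give

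$$\begin{aligned}d_{t+1}&=\big(\rho(1-ch_t)+o(1)\big)d_t+\omega_t+o(M_{t-1}),\\ |M_t-M_{t-1}|&\lesssim m^{-1/2}(|d_t|+\ell M_{t-1}),\\ |r_{t+1}|&\le(|\rho|+o(1))|r_t|+C\,\Gamma(w)(|d_t|+\ell M_{t-1}).\end{aligned} \tag{17}$$

Until the last subsection we assume $|\rho\mu|<1$. Then $|\rho(1-ch_t)|\le\max\{|\rho|,|\rho\mu|\}<1$, and induction in (17) gives

$$|d_t|+|e_t|\lesssim\ell M_{t-1},\qquad|r_t|\lesssim\ell\,\Gamma(w)M_{t-1},\qquad M_t/M_{t-1}=1+O(\ell m^{-1/2}). \tag{18}$$

Put $t_1=p+\lceil k_0/2\rceil$. Divide each of $(0,t_1]$, $(t_1,2p]$ and $(2p,\infty)$ into blocks $(s,s+B]$ with $B\asymp\ell^8$. Within a block, $M$ and the deterministic scales change by factors $1+o(\ell^{-2})$. Define
$$\mathcal E(v)=c^2\,\frac{|v+\rho(\lambda v+f)|^2+\rho^2\sigma^2}{1-\rho^2\mu^2}+|\lambda v+f|^2+\sigma^2 .$$
The two vectors in this expression determine $v$ and $f$ linearly. By Assumption 3,

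$$\mathcal E(v)\asymp1+|v|^2,\qquad\mathcal E(v)=A|v|^2+O(1+|v|). \tag{19}$$

LEMMA 2
Evaluate all right sides at the start $s$ of a block, and write $v=v_s$ and $z=z_s(w)$. If $s<2p$, then

$$\frac{Q_{s+B}(w)-Q_s(w)}B=\frac{j(w)}{\bar p}\big(-2\gamma v^Tz+w|z|^2+O(|z|)\big)+\frac{\mathcal E(v)}{j(w)+j(0)-k}+O\Big(\frac{\eta(w)M^2}{m(w)}\Big). \tag{20}$$

If $s\ge2p$, then

$$\frac{N_{s+B}-N_s}B=\frac{-2cN_s+O(\eta M^2)}s . \tag{21}$$
□

*Proof:* Let $h=1$ in the first case and $h=0$ in the second. On the block define frozen processes by $d^\circ_{s+1}=r^\circ_{s+1}=0$ and
$$\begin{aligned}e^\circ_t&=-cd^\circ_t+(\lambda v+f)^T\xi_{t+1}+\nu_t,\\ d^\circ_{t+1}&=\rho(d_t^\circ+he_t^\circ)+\xi_{t+1}^Tv,\qquad r^\circ_{t+1}=\rho(1-h)r_t^\circ+\xi_{t+1}^Tz .\end{aligned}$$
The inputs $(\xi_{t+1},\nu_t)$ with $t>s$ are independent of $(v,z)$. Given $(v,z)$, the pair $(e^\circ/M,\ r^\circ/(\Gamma(w)M))$ is the output of a fixed stable filter, driven by Gaussian white noise of bounded variance. By (F2), its second moments averaged over the block are within $O(\ell/\sqrt B)=O(\ell^{-3})$ of their stationary values. For $h=1$ these values are given by
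$$E(e^\circ)^2=\mathcal E(v),\qquad Ee^\circ r^\circ=-\gamma v^Tz-c\rho f^Tz,\qquad E(r^\circ)^2=|z|^2 .$$
For $h=0$ we have $Ee^\circ r^\circ=-c\,v^Tz/(1-\rho^2)$.

We now compare with the true processes. By (16) and (18), replacing $v_t$ or $v_{t-1}$ by $v$ in a product with $\xi_{t+1}$ costs $O(B\ell^2m^{-1/2}M)=O(\ell^{-3}M)$. Replacing $z_t(w)$ by $z$ costs $O(\ell^{-3}\Gamma(w)M)$. Therefore
$$\begin{aligned}(d-d^\circ)_{t+1}&=\rho(1-ch_t)(d-d^\circ)_t+\rho(h_t-h)e_t^\circ+O(\ell^{-3}M),\\ (r-r^\circ)_{t+1}&=\rho U_t(w)(r-r^\circ)_t+\rho(U_t(w)-1+h)r^\circ_t+\rho\Delta_t(w)e_t+O(\ell^{-3}\Gamma(w)M).\end{aligned}$$
Lemma 1 and (13) give $|h_t-h|+|U_t(w)-1+h|\lesssim\eta(w)$ and $\Delta_t(w)\lesssim\eta(w)\Gamma(w)$. Both recursions contract uniformly, and (18) bounds their initial values.

By Young's convolution inequality, the root mean squares of $e-e^\circ$ and $r-r^\circ$ over the block are $O(\eta(w)M)$ and $O(\eta(w)\Gamma(w)M)$. Summing (11) and using Lemma 1(b), (14) and $w\Gamma(w)\le1$ gives (20). For (21), use Lemma 1(a) and (c), which give $z=(1-\rho^2)v/s+O(\eta M/s)$. □

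### Cases (i) and (ii)

We have $\gamma>0$, $A>0$ and
$$\beta=\lambda^2+(1-\gamma)^2+\frac{\gamma^2\rho^2\mu^2}{1-\rho^2\mu^2},\qquad A+\beta-1=2\chi .$$
If $\beta=0$, then $a=\lambda=0$ and $\chi=0$. Hence $\beta>0$ in both cases.

*Step 1: the interval $[0,t_1]$.* Take $w=0$ in (20). The first term on the right is $O((\eta+k_0/m)M^2/m)$. For $s\le p-k_0$ this follows from Lemma 1(d) and $j/\bar p\asymp\delta/m$. For the remaining $s$ it follows from (14), since then $k_0\asymp m$. Also $1/(2j-k)=(1+O(k_0/m))/m$. Thus
$$\log M_{s+B}^2-\log M_s^2=\frac Bm\Big(\frac{\mathcal E(v)}{M^2}+O\big(\eta+k_0/m\big)\Big).$$
The error terms have a bounded sum, and $\sum_{s\le t}1/m_s=\log(p/m_t)+O(1)$.

The first part of (19) now gives $M_t\gtrsim(p/m_t)^{\vartheta}$ for some $\vartheta>0$. Hence $\sum_{t\le t_1}1/(m_tM_t)=O(1)$. The second part gives $\mathcal E(v)/M^2=A+O(1/M)$, and so

$$M_t^2\asymp(p/m_t)^A,\qquad0\le t\le t_1 . \tag{22}$$

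Since $(p/k_0)^2=p/\delta$, this proves the first part of (8).

*Step 2: a quadratic form with a closed equation.* After $t_1$ the term $v^Tz$ is no longer negligible, so $N_t$ does not obey an equation of its own. We use a mixture of the forms $Q_t(w)$ instead.

Let $X$ have the Beta$(\beta,2\gamma)$ distribution. In Steps 2 and 3, $E$ averages over $X$ only. For $\Lambda>0$ put
$$H(x)=\frac1{1-x+\Lambda x^2},\qquad\psi(\Lambda)=E[\Lambda XH(X)].$$
The function $\psi$ is positive and increasing. Direct differentiation gives $\Lambda\psi'\le\psi$ and $\Lambda^2|\psi''|\le2\psi$. The key identity is

$$E\big[A-2\gamma H(X)+(1-X)H'(X)\big]=(\beta-1)\psi(\Lambda). \tag{23}$$

To prove it, let $F=(1-H)/x=(\Lambda x-1)H$. Integrating the derivative of $x^\beta(1-x)^{2\gamma}F$ over $[0,1]$ gives
$$E\big[X(1-X)F'+\beta(1-X)F-2\gamma XF\big]=0 .$$
Substitute $xF'=-H'-F$, $(1-x)F=\Lambda xH-1$ and $xF=1-H$. The result is
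$$E[(1-X)H'-2\gamma H]=(\beta-1)(\psi-1)-2\gamma .$$
Since $A=\beta-1+2\gamma$, this is (23).

For $t_1\le t\le2p$ define
$$\Lambda_t=\frac{\bar pS_t}{k^2},\qquad w_t(x)=\frac{k^2(1-x)}{\bar px^2},\qquad L_t=v_t^T\psi(\Lambda_t)v_t=E\Big[\frac{Q_t(w_t(X))}X\Big].$$
By Lemma 1(a), the spectrum of $\Lambda_t$ is bounded away from zero. Hence $H$, evaluated at $\Lambda_t$, is bounded, and $N_t\lesssim L_t$. By Lemma 1(c), $L_{2p}\asymp N_{2p}$.

Consider a block and let $w=w_s(x)$. Then $G_s(w)=(\bar px^2/k^2)H(x)$ and $m(w)\asymp k/x$. Both $j(w)$ and $j(w)+j(0)-k$ equal $(k/x)(1+O(k_0^2/k^2))$. So (20) reads

$$\frac{Q_{s+B}(w)-Q_s(w)}{x}=\frac Bk\Big(v^T\big[A-2\gamma H+(1-x)H^2\big]v+O\big(M+(\eta(w)+k_0/k)M^2\big)\Big). \tag{24}$$

The same formula holds for $w=w_{s+B}(x)$, which differs from $w_s(x)$ by a factor $1+O(B/k)$. The increment of $L$ is the mean of this second version of (24), plus
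$$v^T\Big[\psi\Big(\frac{\bar pS_s}{(k+B)^2}\Big)-\psi(\Lambda_s)\Big]v=-\frac{2B}k\,v^TE\big[\Lambda_sX(1-X)H^2\big]v+O(B^2L_s/k^2).$$
Since $H'=(1-2\Lambda x)H^2$, the main terms add up to the left side of (23).

For the errors, let $\vartheta_1=\min\{1/4,\beta/2\}$. Then $EX^{-\vartheta_1}<\infty$, so $E\eta(w_s(X))\lesssim(k/p)^{\vartheta_1}+\ell^{-2}$. With $Y=\sqrt{1+L}\gtrsim M$ we obtain
$$Y_{s+B}-Y_s=\frac Bk\Big[\Big(\frac{\beta-1}2+O\big((k/p)^{\vartheta_1}+k_0/k+\ell^{-2}\big)\Big)Y_s+O(1)\Big].$$
The errors in the coefficient of $Y_s$, weighted by $B/k$, have a bounded sum. Solving the recursion gives

$$Y_{2p}=\Theta\,Y_{t_1}(p/k_0)^{(\beta-1)/2}+O\Big(\sum_{k_0/2\le k\le p}\frac{(p/k)^{(\beta-1)/2}}k\Big),\qquad\Theta\asymp1 . \tag{25}$$

*Step 3: the initial value $L_{t_1}$.* By (22), $Y_{t_1}^2\gtrsim(p/k_0)^A$. For an upper bound, take $w=w_{t_1}(x)$. Then $Q_0(w)\lesssim x^2$ and $m_t(w)\asymp m_t+k_0/x$. The right side of (20) is always $O(M^2/m(w))$. Summing it over $(0,t_1]$ gives
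$$L_{t_1}\lesssim1+\sum_{t\le t_1}(p/m_t)^A\,E\frac1{k_0+Xm_t}.$$
Let $0<\beta'<1$ with $\beta'\le\beta$. Since $\Pr\{X\le x\}\lesssim x^{\beta'}$, the last expectation is $O(k_0^{\beta'-1}m_t^{-\beta'})$. Therefore
$$L_{t_1}\lesssim1+p^Ak_0^{\beta'-1}\sum_{t\le t_1}m_t^{-A-\beta'} .$$

If $\chi<0$, then $A+\beta<1$, and we take $\beta'=\beta$. This gives $L_{t_1}\lesssim(p/k_0)^{1-\beta}$, so both terms in (25) are bounded.

If $\chi>0$, we can choose $\beta'$ with $A+\beta'>1$. This gives $Y_{t_1}^2\asymp(p/k_0)^A$, so the first term in (25) is of order $(p/k_0)^\chi$. The second is $O\big((p/k_0)^{(\beta-1)_+/2}\log(2p/k_0)\big)$, and $\chi>(\beta-1)_+/2$. The first term thus dominates when $p/k_0$ is large. When $p/k_0$ is bounded, $1\le Y_{2p}\lesssim1$.

In both cases,

$$1+N_{2p}\asymp(p/\delta)^{\chi_+}. \tag{26}$$

*Step 4: the interval $[2p,\infty)$.* Solve (21) from a block endpoint $t_2\ge2p$, using $\sum\eta_s/s=O(1)$. For all $t\ge t_2$,

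$$N_t=\Theta_tN_{t_2}(t_2/t)^{2c}+O\big((p/t)^{\min\{c,1/2\}}+(\log p)^{-2}\big),\qquad\Theta_t\asymp1 . \tag{27}$$

With $t_2=2p$ and (26), this proves the second part of (8) and the upper bounds on $T_\varepsilon$.

Now let $\delta/p\to0$. Then $N_p\to\infty$, so $T_\varepsilon>p$. If $\chi>0$, (8) also gives $N_t>\varepsilon$ when $t$ is a small constant times $p(p/\delta)^{\chi/(2c)}$. This proves (i) and (ii).

### Case (iii)

Lemma 1, (16) and (17) did not use $|\rho\mu|<1$. We show that the error becomes exponentially large, stays so while $t=O(p)$, and then decays polynomially.

*Growth.* For $t\le p/2$, Lemma 1(b) gives $U_t\lesssim\delta/p\to0$. The coefficient of $d_t$ in (17) is therefore $\rho\mu+o(1)$. Fix $1<\varrho<|\rho\mu|$ and put $D_t=|d_t|/M_{t-1}$.

Given $\xi_1,\dots,\xi_t$ and $\nu_1,\dots,\nu_{t-1}$, the variable $\omega_t$ is centered Gaussian with variance
$$|(1+\lambda\rho h_t)v_{t-1}+\rho h_tf|^2+\rho^2h_t^2\sigma^2 .$$
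This is $\gtrsim M_{t-1}^2$ when $h_t\ge1/2$. Call step $t$ favourable if $\omega_t$ has the sign of $\rho\mu d_t$, counting zero as positive, and $|\omega_t|$ exceeds its conditional median. Each step is favourable with conditional probability $1/4$. For any fixed $C$, a run of $\lceil C\log\log p\rceil$ favourable steps thus occurs before time $p/4$ with probability tending to one.

By (17), a favourable step with $D_t\le\log^2p$ gives $D_{t+1}\ge\varrho D_t+\vartheta$ for a fixed $\vartheta>0$. For large $C$, the run therefore brings $D_t$ up to $\log^2p$. Once $D_t\ge\log^2p$, (17) gives
$$|d_{t+1}|\ge\varrho|d_t|,\qquad M_t\le(1+o(1))|d_t|/\log^2p ,$$
so the same condition holds at the next step. Since $|d_t|\lesssim\sqrt p\,|v_{t-1}|$, we get $|v_{t-1}|\ge e^{p/C}$ at $t=\lfloor p/2\rfloor$.

*Persistence.* Let $\pi_t$ be the distance from $v_t$ to the line $\mathbb RK_t$. By (10), it is also the distance from $v_{t-1}$ to that line.

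At $t=\lfloor p/2\rfloor$, both $G_{t-1}\varphi_t$ and its component orthogonal to $\varphi_1,\dots,\varphi_{t-1}$ have length of order $\sqrt p/\delta$. The span of these regressors contains $v_{t-1}-v_0$. Hence $\pi_t\ge e^{p/C}$, with a new $C$.

Fix a large $C_1$ and let $p/2<t\le2C_1p$. Let $\Pi$ be the projection orthogonal to $K_{t-1}$. The vector $K_t$ is parallel to $G_{t-1}\varphi_t=\rho K_{t-1}+G_{t-1}\xi_t$. Therefore

$$\pi_t\ge\operatorname{dist}\big(\Pi v_{t-1},\ \mathbb R\,\Pi G_{t-1}\xi_t\big). \tag{28}$$

We claim that $|G_{t-1}\xi_t|\gtrsim\sqrt{k_0}\,\Gamma$. Fix a small $\vartheta>0$ and consider three ranges.

- If $k\le-k_0$, then $G_{t-1}$ has at least $k_0$ eigenvalues equal to $1/\delta=\Gamma$, and (F2) applies.
- If $-k_0<k\le\vartheta p$, Lemma 1(b) gives $|G_{t-1}\varphi_t|^2=\Delta_t/U_t^2\gtrsim m\Gamma^2$. Since $U_t\lesssim\vartheta$, this is much larger than $|K_{t-1}|^2\lesssim1/m$.
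- If $k>\vartheta p$, then $\|S_{t-1}\|\lesssim p$ and $\Gamma\asymp1/p$.

This proves the claim. The vector $\Pi v_{t-1}=\Pi v_{t-2}$ has length $\pi_{t-1}$. It is, together with $K_{t-1}$ and $G_{t-1}$, independent of $\xi_t$. So the components of $G_{t-1}\xi_t$ along $\Pi v_{t-1}$ and along $K_{t-1}$ are $O(\ell\Gamma)$. The cosine of the angle between the two vectors in (28) is then $O(\ell/\sqrt{k_0})$, and $\pi_t\ge(1-o(1))\pi_{t-1}$.

Thus $N_t\ge\pi_t^2\ge e^{p/C}$ throughout this range. Conversely, (17) shows that $M_{t-1}+|d_t|/\ell$ grows by at most a constant factor per step. Hence $\log N_{t_2}\asymp p$ at $t_2=\lfloor2C_1p\rfloor$.

*Decay.* If $C_1$ is large, Lemma 1(c) gives $|\rho(1-ch_t)|\le|\rho|$ for $t\ge C_1p$. On $[C_1p,t_2]$ we have the crude bounds $D_t\lesssim\sqrt p$ and $|r_t|\lesssim\sqrt p\,\Gamma M_{t-1}$. By (17), $M_t/M_{t-1}=1+O(C_1^{-1/2})$ there, with a constant independent of $C_1$.

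The recursions (17) for $D_t$ and $|r_t|/(\Gamma M_{t-1})$ therefore contract on this interval. So (18) holds at $t_2$ and, by induction, afterwards. The proof of (21) now applies from $t_2$ on, and so does (27). Since $\log N_{t_2}\asymp p$, it follows that $\log T_\varepsilon\asymp p$. □
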